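\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ito}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks[2]

\begin{document}

\begin{center}
{\Large\sc On the Size of the Eigenvalue Gaps,\\
for an Arbitrary Population Spectrum,\\
in the Gaussian Case}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
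\end{center}
\bigskip

{\bf Abstract.} Estimators of the number of spikes that threshold the gaps
between sample eigenvalues depend on the order of magnitude of these gaps.
This order has been known only under regularity conditions on the population
spectrum. We consider a real Gaussian $p\times n$ data matrix with an arbitrary
mean, whose columns are independent with an arbitrary common positive definite
covariance matrix. We prove that each gap between nonzero eigenvalues equals
the gap between two quantiles of the deterministic equivalent, up to an error
of the order of the local spacing. The constants are absolute and no logarithm
is lost. We prove a matching lower bound for the relative gaps, with the optimal
exponent two, in two cases: white noise with an arbitrary mean, and centered
data with an arbitrary covariance matrix. In the second case the constant for
the $j$-th gap carries a factor $\max\{1,(p-j)/(n-j)\}$. In both cases we
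deduce a finite-sample error bound for the estimator of Passemier and Yao.

\section{Introduction}

In signal processing and in factor analysis, one observes $n$ vectors of
dimension $p$, each of which is the sum of a signal and a noise. We gather them
as the columns of
\begin{equation}\label{model}
X=M+\Sigma^{1/2}Z ,
\end{equation}
where $M$ is a deterministic real $p\times n$ matrix, $\Sigma$ is a positive
definite $p\times p$ matrix, and $Z$ has independent $\mathcal N(0,1)$ entries.
The spiked model $\x(t)=\mathsf A f(t)+\sigma n(t)$ studied by Passemier \& Yao
\cite{PY} enters this framework in two ways. With Gaussian factors, it is the
case $M=0$, $\Sigma=\mathsf A\mathsf A^*+\sigma^2I_p$. With any factors, it is
the case $\Sigma=\sigma^2I_p$ once we condition on them. Model \eqref{model}
also allows a noise that is correlated across coordinates.

Several methods count the spikes by inspecting the gaps between consecutive
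sample eigenvalues \cite{Onatski,PY}. The method of \cite{PY} can separate
equal spikes from the noise because two equal spikes leave a gap of order
$n^{-1/2}$, whereas the first noise gap is of order $n^{-2/3}$. These rates are
established for a fixed number of spikes of fixed supercritical strength, in
white noise, with $p/n$ convergent. They change when a multiplicity grows, when
spikes approach each other or the critical value, or when the noise spectrum has
a thin upper tail. Each such situation has required its own analysis.

Local laws \cite{BKYY,KY} cover many of these situations, but they need
quantitative conditions on the spectrum, and they lose a factor $n^\varepsilon$.
Bounds that need no such condition \cite{AH,BBvH,MV} either lose logarithmic or
polynomial factors, or use a single scale for all the gaps. To our knowledge, the
order of an individual gap has not been determined for a general population
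spectrum.

The aim of this work is to determine it. We show that one formula gives the
size of the $j$-th gap: it is the distance between the points that leave masses
$j-\frac12$ and $j+\frac12$ to their right under the deterministic equivalent of
the spectrum. The concentration bound holds for all $n$, $p$, $M$, $\Sigma$ and
$j<\min(n,p)$, with absolute constants. The lower bound is proved for
$\Sigma=\sigma^2I_p$, and for $M=0$ with a constant that depends only on
$(p-j)/(n-j)$.

Section~\ref{results} recalls the known rates and states the two theorems.
Section~\ref{threshold} applies them to the choice of the threshold in the
estimator of \cite{PY}. In Section~\ref{comp} we compare them with earlier
estimates and describe the method. After some concluding remarks, the proofs are
given in two appendices.

\section{Main results}\label{results}

Let $r=\min(n,p)$, and let $\lambda_1>\dots>\lambda_r>0$ be the nonzero
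eigenvalues of $\mathsf S_n=XX^*/n$. The gaps are
\[
\delta_j=\lambda_j-\lambda_{j+1},\qquad 1\le j<r .
\]
Throughout, $c$ and $C$ are positive absolute constants whose values may change
from line to line, and $a\lesssim b$ means $a\le Cb$.

\subsection{Previous work: three rates for a fixed number of spikes}

Suppose that the noise is white, that $p/n$ has a positive limit, and that there
are $q$ fixed supercritical spikes. Then $\delta_j$ has a positive limit if $j=q$
or if $j$ separates two different spikes. It is of order $n^{-1/2}$ if $j$
separates two equal spikes, by the central limit theorem of \cite{BY}. Finally,
$\delta_{q+1}=O_\PP(n^{-2/3})$. It follows, as shown in \cite{PY}, that
\begin{equation}\label{estimator}
\hat q(d)=\min\{j\ge0:\ \delta_{j+1}<d\}
\end{equation}
is consistent when $n^{-2/3}\ll d\ll n^{-1/2}$. (We allow the value $0$, and set
$\hat q=r$ if no gap is below $d$.)

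\subsection{Gaps for an arbitrary spectrum}

Let $\nu$ be the spectral distribution of $X^*X/n$ when the entries of $Z$ are
replaced by free standard circular variables, normalized to have total mass $n$.
This is the usual deterministic equivalent \cite{HLN}. The Stieltjes transform
$m(z)$ of $\nu/n$ is computed, along with an auxiliary function $\omega(z)$, from
\[
m=\frac1n\tr\Big(\frac{M^*(I+m\Sigma)^{-1}M}{n}-\omega\Big)^{-1},\qquad
\omega=z-\frac1n\tr\Sigma\Big(I+m\Sigma-\frac{MM^*}{n\omega}\Big)^{-1}.
\]
For $M=0$ this is the Mar\v{c}enko--Pastur equation
$z=-1/m+n^{-1}\tr\Sigma(I+m\Sigma)^{-1}$.

We shall see in Lemma~\ref{exist} that for each $j\le r$ there is a unique
$\gamma_j>0$ such that
\[
\nu\big((\gamma_j,\infty)\big)=j-\tfrac12 ,
\]
and that $\nu$ has a positive continuous density near $\gamma_j$. The
\emph{local spacing} $\ell_j$ is the reciprocal of this density at $\gamma_j$.
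We put
\[
\Delta_j=\gamma_j-\gamma_{j+1},\qquad
\bar\ell_j=\max(\ell_j,\ell_{j+1}),\qquad m_j=\min(j,r+1-j).
\]

\begin{theorem}\label{main}
In Model \eqref{model}, the following holds for all $n$, $p$, $M$, $\Sigma$ and
all $t>0$.
\begin{enumerate}
\item[(a)] For $1\le j<r$, we have $\bar\ell_j\le C\Delta_j$ and
\[
\PP\big(|\delta_j-\Delta_j|>t\,\bar\ell_j\big)\le Ce^{-c\sqrt t}.
\]
\item[(b)] For $1\le j\le r$, we have $\ell_j\le C\gamma_j/\sqrt{n-j+1}$ and
\[
\PP\big(|\lambda_j-\gamma_j|>\{C\log(2m_j)+t\}\,\ell_j\big)\le Ce^{-c\sqrt t}.
\]
\end{enumerate}
\end{theorem}

Thus $\delta_j=O_\PP(\Delta_j)$ uniformly over all models, and
$\delta_j/\Delta_j\to1$ in probability whenever
$\Delta_j/\bar\ell_j\to\infty$. When $\Delta_j$ and $\bar\ell_j$ are comparable,
as for two equal spikes, a lower bound needs level repulsion.

\begin{theorem}\label{lower}
In Model \eqref{model}, let $1\le j<r$ and assume one of the following:
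\begin{enumerate}
\item[(i)] $M=0$, in which case we put $\rho_j=\max\{1,(p-j)/(n-j)\}$;
\item[(ii)] $\Sigma=\sigma^2I_p$, in which case we put $\rho_j=1$.
\end{enumerate}
Then, for all $\varepsilon>0$,
\[
\PP\Big(\frac{\delta_j}{\lambda_j}\le\varepsilon\,\frac{\Delta_j}{\gamma_j}\Big)
\le C\rho_j\,\varepsilon^2 .
\]
\end{theorem}

The exponent $2$ cannot be improved, since the joint density of the eigenvalues
vanishes exactly to first order at $\delta_j=0$. Notice that $\rho_j=1$ in case
(i) whenever $p\le n$.

\section{On the choice of the threshold}\label{threshold}

The two theorems reduce the study of \eqref{estimator} to the deterministic
numbers $\Delta_j$. No condition is needed on the strengths or on the
multiplicities of the spikes.

\begin{corollary}
Assume (i) or (ii) of Theorem~\ref{lower}, and let $0\le q\le r-2$.
\begin{enumerate}
\item[(a)] For all $d>0$,
\[
\PP\big(\hat q(d)\ne q\big)\le
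C\sum_{j=1}^{q}\Big\{\rho_j\Big(\frac d{\Delta_j}\Big)^2+e^{-c(n-j)^{1/4}}\Big\}
+Ce^{-c\sqrt{d/\Delta_{q+1}}}.
\]
\item[(b)] Consider a sequence of such models with $q$ fixed and $n\to\infty$,
and with $p=O(n)$ in case (i). Then $\hat q(Kd_n)\to q$ in probability for every
constant $K>0$ if and only if
\[
\Delta_{q+1}/d_n\to0\qquad\text{and}\qquad
\Delta_j/d_n\to\infty\quad(1\le j\le q).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Since $m_j\le n-j+1$, Theorem~\ref{main}(b) gives
$\PP(\lambda_j<\gamma_j/2)\le Ce^{-c(n-j)^{1/4}}$. Outside this event,
$\delta_j<d$ implies $\delta_j/\lambda_j\le2d/\gamma_j$, and Theorem~\ref{lower}
applies. Theorem~\ref{main}(a) bounds $\PP(\delta_{q+1}\ge d)$. This proves (a).

In (b), the same bounds show that $\delta_j/\Delta_j$ and $\Delta_j/\delta_j$ are
tight for $j\le q+1$. Consistency for every $K$ means that
$\delta_{q+1}/d_n\to0$ and $\delta_j/d_n\to\infty$ for $j\le q$, in probability.
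The equivalence follows.
\end{proof}

\section{Earlier estimates and comparison}\label{comp}

\subsection{Local laws and gap bounds}

Knowles \& Yin \cite{KY} prove rigidity for a general $\Sigma$ at regular edges
and in regular bulk components. Bloemendal, Knowles, Yau \& Yin \cite{BKYY} treat
a bounded number of spikes, which may be nearly equal or nearly critical. Both
works allow non-Gaussian entries, and they also obtain limit laws, which we do
not. Their deviation bounds lose a factor $n^\varepsilon$, and so do not give the
order of one gap. Theorem~\ref{main} has no regularity condition, and it loses
nothing for the gaps or for the leading eigenvalues.

For arbitrary spectra, Bandeira, Boedihardjo \& van Handel \cite{BBvH} compare
very general Gaussian matrices with their free models, at a resolution much
coarser than one spacing. Aggarwal \& Huang \cite{AH} prove rigidity for Dyson
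Brownian motion with general initial data, up to logarithmic factors. Mangoubi \&
Vishnoi \cite{MV} show that the gaps of an additively perturbed matrix dominate
those of the pure noise. Christoffersen, Luh, O'Rourke \& Shearer \cite{CLOS}
bound the gaps of non-Gaussian sample covariance matrices from below. In the last
two works, the scale is not adapted to the index and to the spectrum.

Fixing the index is a difficulty in itself. In the bulk, $\lambda_j$ fluctuates
over an unbounded number of spacings, so that a union bound over its possible
positions loses a divergent factor. For the bulk of the GUE, Tao \cite{Tao}
removed this loss by determinantal methods.

\subsection{Our method}

We reveal $Z$ gradually as a Brownian motion. At each time we replace the
unrevealed part by free variables and recompute $\gamma_j$. This gives a process
that starts at $\gamma_j$, ends at $\lambda_j$, and keeps the index fixed. The
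construction is related to the method of characteristics \cite{HL,vSW}, and to the
interpolation between Gaussian and free variables in \cite{BBvH}.

The main step is Lemma~\ref{normal}. It shows that the stability of the
equations for $\nu$ can fail only where the mass to the right is close to an
integer. Half-integer quantiles are therefore stable for every spectrum. That the
components of the support have integer masses is known \cite{BS,AEK}, and the
lemma may be read as a quantitative form of this fact. The study of such equations
directly on the real axis goes back to \cite{SC,Biane}. Theorem~\ref{lower}
follows from a classical integration by parts in the eigenvalue density, with a
vector field that opens the $j$-th gap.

\section{Concluding remarks}

We have shown that, for Gaussian data, the deterministic equivalent predicts each
gap to within a constant number of local spacings, whatever the dimensions and the
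population spectrum. The gaps between different spikes, between equal spikes and
between noise eigenvalues are all governed by the same formula.

Some questions remain. We have not proved the lower bound when the mean is nonzero
and the noise is colored at the same time, and we do not know whether $\rho_j$ can
be removed. We do not claim that $\sqrt t$ or $\log(2m_j)$ is optimal in
Theorem~\ref{main}, and we have not computed the constants. Finally, our proofs
use the Gaussian law of the noise throughout.

\begin{thebibliography}{BKYY16}

\bibitem[AEK20]{AEK}
J.~Alt, L.~Erd\H{o}s, and T.~Kr\"uger.
The Dyson equation with linear self-energy: spectral bands, edges and cusps.
{\em Doc. Math.}, 25, 2020.

\bibitem[AH23]{AH}
A.~Aggarwal and J.~Huang.
Edge rigidity of Dyson Brownian motion with general initial data.
arXiv:2308.04236, 2023.

\bibitem[BBvH23]{BBvH}
A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel.
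Matrix concentration inequalities and free probability.
{\em Invent. Math.}, 234, 2023.

\bibitem[Bia97]{Biane}
P.~Biane.
On the free convolution with a semi-circular distribution.
{\em Indiana Univ. Math. J.}, 46, 1997.

\bibitem[BKYY16]{BKYY}
A.~Bloemendal, A.~Knowles, H.-T. Yau, and J.~Yin.
On the principal components of sample covariance matrices.
{\em Probab. Theory Related Fields}, 164, 2016.

\bibitem[BS99]{BS}
Z.~D. Bai and J.~W. Silverstein.
Exact separation of eigenvalues of large dimensional sample covariance matrices.
{\em Ann. Probab.}, 27, 1999.

\bibitem[BY08]{BY}
Z.~Bai and J.~Yao.
Central limit theorems for eigenvalues in a spiked population model.
{\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 44, 2008.

\bibitem[CLOS25]{CLOS}
N.~Christoffersen, K.~Luh, S.~O'Rourke, and C.~Shearer.
Gaps between singular values of sample covariance matrices.
arXiv:2502.15002, 2025.

\bibitem[HL19]{HL}
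J.~Huang and B.~Landon.
Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for
general $\beta$ and potentials.
{\em Probab. Theory Related Fields}, 175, 2019.

\bibitem[HLN07]{HLN}
W.~Hachem, P.~Loubaton, and J.~Najim.
Deterministic equivalents for certain functionals of large random matrices.
{\em Ann. Appl. Probab.}, 17, 2007.

\bibitem[HRS07]{HRS}
J.~W. Helton, R.~Rashid Far, and R.~Speicher.
Operator-valued semicircular elements: solving a quadratic matrix equation with
positivity constraints.
{\em Int. Math. Res. Not.}, 2007.

\bibitem[KY17]{KY}
A.~Knowles and J.~Yin.
Anisotropic local laws for random matrices.
{\em Probab. Theory Related Fields}, 169, 2017.

\bibitem[MS17]{MS}
J.~A. Mingo and R.~Speicher.
{\em Free Probability and Random Matrices}. Springer, 2017.

\bibitem[MV25]{MV}
O.~Mangoubi and N.~K. Vishnoi.
Private low-rank approximation for covariance matrices, Dyson Brownian motion,
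and eigenvalue-gap bounds for Gaussian perturbations.
arXiv:2502.07657, 2025.

\bibitem[Ona10]{Onatski}
A.~Onatski.
Determining the number of factors from empirical distribution of eigenvalues.
{\em Rev. Econom. Statist.}, 92, 2010.

\bibitem[PY14]{PY}
D.~Passemier and J.~Yao.
Estimation of the number of spikes, possibly equal, in the high-dimensional case.
{\em J. Multivariate Anal.}, 127, 2014. arXiv:1110.1364.

\bibitem[SC95]{SC}
J.~W. Silverstein and S.-I. Choi.
Analysis of the limiting spectral distribution of large dimensional random
matrices.
{\em J. Multivariate Anal.}, 54, 1995.

\bibitem[Tao24]{Tao}
T.~Tao.
On the distribution of eigenvalues of GUE and its minors at fixed index.
Preprint, 2024.

\bibitem[vSW19]{vSW}
P.~von Soosten and S.~Warzel.
Random characteristics for Wigner matrices.
{\em Electron. Commun. Probab.}, 24, 2019.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{main}}

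In both appendices we replace $(M,\Sigma)$ by $(M/\sqrt n,\Sigma/n)$, so that the
$\lambda_j$ are the eigenvalues of $X^*X$. We write $\|\cdot\|$ for the operator
norm and $\|\cdot\|_2$, $\|\cdot\|_4$ for the Schatten norms. All $O(\cdot)$ have
absolute constants.

\subsection{Notation and two known results}

Let $P_1,P_2$ be the projections of $\R^{p+n}$ on $\R^p$ and $\R^n$. Subscripts
$11,12,21,22$ denote the corresponding blocks. A pair $\zeta=(\zeta_1,\zeta_2)$ is
identified with $\zeta_1P_1+\zeta_2P_2$. For a real $p\times n$ matrix $Y$, put
\[
A(Y)=\begin{pmatrix}\Sigma^{-1}&Y\\Y^*&0\end{pmatrix}.
\]
A \emph{line} is a map $\xi\mapsto\zeta^0+\xi e$ of one of two kinds. An
\emph{oblique} line has $\zeta^0\in\R^2$ and $e_1,e_2>0$. The \emph{axis} has
$\zeta^0=0$ and $e=(0,1)$. The \emph{roots} of $Y$, listed in decreasing order, are
the eigenvalues of $-e^{-1/2}(A(Y)+\zeta^0)e^{-1/2}$ on an oblique line, and those
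of $Y^*\Sigma Y$ on the axis. By the law of inertia,
\begin{equation}\label{inertia}
\#\{\text{roots}>\xi\}
=\#\{\text{negative eigenvalues of }A(Y)+\zeta^0+\xi e\}.
\end{equation}
The first $r$ roots of $\Sigma^{-1/2}M+Z$ on the axis are the $\lambda_j$.

A \emph{state} is a pair $(Y,s)$ with $s>0$. Let $\mathbf c$ be a $p\times n$
matrix of free standard circular variables, and let
$\mathbf a=A(Y+\sqrt s\,\mathbf c)$. We write $\mathsf E$ for the entrywise
expectation and $\Tr=\tr\circ\,\mathsf E$. On a given line, let $\nu_e$ be the
spectral measure, with respect to $\Tr$, of the operator that defines the roots of
$Y+\sqrt s\,\mathbf c$. The measure $\nu$ corresponds to the axis and to the state
$(\Sigma^{-1/2}M,1)$.

The first result that we quote is the equation for operator-valued semicircular
elements; see \cite{HRS} and \cite[Chapters 9--10]{MS}.

\begin{proposition}\label{mde}
For $\zeta\in(\Cp)^2$, the matrix $G=\mathsf E(\mathbf a+\zeta)^{-1}$ is the unique
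solution with negative definite imaginary part of
\[
G^{-1}=A(Y)+\zeta-s(\tr G_{22})P_1-s(\tr G_{11})P_2 .
\]
\end{proposition}

The second is due to Silverstein \& Choi \cite{SC}.

\begin{proposition}\label{sc}
For $Y=0$, the measure $\nu_e$ of the axis has mass $r$ on $(0,\infty)$. Its
Stieltjes transform extends continuously from $\Cp$ to $(0,\infty)$, so that it has
a continuous density there.
\end{proposition}

For $x\in(\Cp)^2$, define
\[
\Psi(x)=\tr\log\big(A(Y)+\zeta+x\big)+x_1x_2/s ,
\]
with the principal logarithm. With $G=(A(Y)+\zeta+x)^{-1}$, its critical points are
the solutions of
\begin{equation}\label{crit}
x_1=-s\tr G_{22},\qquad x_2=-s\tr G_{11}.
\end{equation}
For $\zeta\in(\Cp)^2$ there is exactly one, by Proposition~\ref{mde}. The critical
value $U=U(\zeta,Y,s)$ satisfies
\begin{equation}\label{dU}
\partial_{\zeta_1}U=-x_2/s,\qquad \partial_{\zeta_2}U=-x_1/s .
\end{equation}
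Hence $U=\Tr\log(\mathbf a+\zeta)$, since both sides have the same gradient and
their difference tends to $0$ along $\zeta=(it,it)$ as $t\to\infty$. On every line,
and for $\im\xi>0$, we obtain
\begin{equation}\label{potential}
U(\zeta^0+\xi e)=\int\log(\xi-t)\,\nu_e(dt)+\text{a real constant}.
\end{equation}
On the axis, this follows by continuity and a Schur complement.

A \emph{bulk point} of a state is a point $\zeta\in\R^2$ together with a solution
$x\in(\Cp)^2$ of \eqref{crit}. Its \emph{height} is $y=\im\Psi(x)/\pi$. We put
\begin{equation}\label{scales}
q_a=\im x_a,\qquad L_1=\frac{\pi s}{q_2},\qquad L_2=\frac{\pi s}{q_1},\qquad
R=\frac{q_1q_2}s=\frac{\pi^2s}{L_1L_2},
\end{equation}
and $L_e=(e_1/L_1+e_2/L_2)^{-1}$ on a line.

\subsection{Stability at non-integer heights}

\begin{lemma}\label{normal}
To each bulk point one can attach a number $\mu$ such that
\[
c\,\dist(y,\mathbb Z)\le\mu\le2R\le2p .
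\]
If $\mu>0$, there is also a holomorphic map $(v,v')\mapsto x'$ on the bidisc
$|v|,|v'|\le1/5$, with $x'(0,0)=x$ and $|x'_a-x_a|\le q_a/2$, that has the following
properties. On the bidisc,
\[
|\Psi(x')-\Psi(x)|\lesssim\mu,\qquad
\|G_{12}(x')-\re G_{12}(x)\|_2\lesssim\sqrt{\mu/(Rs)} .
\]
At the origin, the Hessian of $\Psi(x')$ in $(v,v')$ has an inverse of norm at most
$C/\mu$. Moreover $\|G_{12}(x)\|_2\le s^{-1/2}$.
\end{lemma}

\begin{proof}
\emph{Normalization.} Let $Q=q_1P_1+q_2P_2$. Then
$\widetilde G=Q^{1/2}GQ^{1/2}=(K+i)^{-1}$ with $K$ real symmetric. So
$\|\widetilde G\|\le1$ and, with a bar for entrywise conjugation,
\begin{equation}\label{ward}
\widetilde G\,\overline{\widetilde G}
=\tfrac i2\big(\widetilde G-\overline{\widetilde G}\big).
\end{equation}
The imaginary part of \eqref{crit} now gives
$\|\widetilde G_{aa}\|_2^2+\|\widetilde G_{12}\|_2^2=R$ for $a=1,2$. Thus $R\le p$
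and $\|G_{12}\|_2^2\le1/s$, and the two diagonal blocks have the same squared norm
$D$.

Put $\tau=P_1-P_2$, $T=e^{i\varphi\tau}$ and $N=T^{1/2}\widetilde GT^{1/2}$. This
multiplies the traces of the squares of the diagonal blocks by $e^{\pm2i\varphi}$.
We can therefore choose $|\varphi|\le\pi/2$ so that
\[
\tr N_{aa}^2=\alpha_ae^{i\psi},\qquad0\le\alpha_a\le D,\qquad|\psi|\le\pi/2 .
\]
Define
\[
\alpha=\sqrt{\alpha_1\alpha_2},\quad B=R-\tr N_{12}N_{21},\quad
\mu=|B-\alpha e^{i\psi}|,\quad b=\sin\varphi,\quad J=\im N .
\]
The matrices $N$ and $J$ are symmetric, and $\mu\le R+\|N_{12}\|_2^2+D=2R$.

\smallskip\noindent
\emph{An approximate quadratic identity.} We have $\re B=D+2\|J_{12}\|_2^2$ and
$2\|J_{aa}\|_2^2=D-\alpha_a\cos\psi$. Hence
\[
\|J\|_2^2\le\re B-\alpha\cos\psi\le\mu,\qquad
|\alpha_1-\alpha_2|\le2(D-\alpha)\le2\mu .
\]
Since $R=\tr P_aN\overline N$, it follows that
\begin{equation}\label{Lambda}
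\Lambda_a:=R-\tr P_aN^2=-2i\tr P_aNJ=-2i\tr NP_aJ=B-\alpha_ae^{i\psi}=O(\mu).
\end{equation}
Identity \eqref{ward} reads
\[
N\overline N=\tfrac i2(NT^{-1}-T\overline N)=\tfrac b2(N\tau+\tau N)-TJ .
\]
As $\frac12(N\tau+\tau N)$ is block diagonal with blocks $N_{11}$ and $-N_{22}$, we
get $\|N\|_4^4\lesssim\mu+D$. We also get
\[
\Xi:=N^2-\tfrac b2(N\tau+\tau N)=(2iN-T)J,\qquad\|\Xi\|_2\le3\sqrt\mu .
\]
By \eqref{Lambda},
\begin{equation}\label{cubic}
\tr N\Xi=2i\tr\Xi J+ib\tr(N\tau+\tau N)J-\tr NTJ=O(\mu).
\end{equation}
Furthermore $\tr\tau N\Xi=\tr N_{11}\Xi_{11}-\tr N_{22}\Xi_{22}=O(\sqrt{\mu D})$. So
each $\tr P_aN\Xi$ is $O(\sqrt{\mu(\mu+D)})$.

\smallskip\noindent
\emph{General perturbations.} Write $x'=x+QTH$ with $H=h_1P_1+h_2P_2$, and let
$\G=(I+NH)^{-1}N$. Since $x$ is critical,
\begin{equation}\label{local}
\Psi(x')-\Psi(x)=\log\det(I+NH)-\tr NH+Rh_1h_2,\qquad
G_{12}(x')=\frac{\G_{12}}{\sqrt{Rs}} .
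\end{equation}
For $\|H\|\le1/2$ we have $\|\G\|_4\le2\|N\|_4$. Hence
\begin{equation}\label{hard}
\|\partial_{h_a}\G\|_2+\|\G_{aa}\|_2\lesssim\sqrt{\mu+D}.
\end{equation}
Each third derivative of \eqref{local} is a bounded multiple of the trace of a
product of three blocks of $\G$, at least one of which is diagonal. It is therefore
$O(\mu+D)$. The Hessian at $H=0$ has diagonal entries $-\alpha_ae^{i\psi}$ and
off-diagonal entry $B$. So the Hessian is $O(\mu+D)$ whenever $\|H\|\le1/2$. At
$H=0$, its determinant has modulus
\begin{equation}\label{det}
\mu\,|B+\alpha e^{i\psi}|\ge\mu\max(D,\mu-2D)\ge\mu(\mu+D)/4 .
\end{equation}

\smallskip\noindent
\emph{A curve on which $\Psi$ varies slowly.} Let
\[
\chi=\sqrt{1+b^2v^2/4},\qquad
\Gamma=\chi I+\tfrac12bv\tau=\Gamma_1P_1+\Gamma_2P_2,\qquad H=v\Gamma .
\]
Then $\Gamma_1\Gamma_2=1$, $\Gamma-\Gamma^{-1}=bv\tau$ and
$dh_a/dv=\Gamma_a^2/\chi$. Moreover
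\begin{equation}\label{factor}
I+NH=(\Gamma^{-1}+vN)\Gamma,\qquad(\Gamma^{-1}+vN)(\Gamma-vN)=I-v^2\Xi .
\end{equation}
So $V=(\Gamma^{-1}+vN)^{-1}$ satisfies $V=\Gamma-vN+v^2V\Xi$. From
$H\G=I-V\Gamma^{-1}$ we obtain
\[
\G=\Gamma^{-1}(N-vV\Xi)\Gamma^{-1}.
\]
We insert this in $\partial_{h_a}\Psi=\tr P_a(\G-N)+Rv/\Gamma_a$ and expand $V$ once
more. By the definition of $\Xi$, the terms in $\tr N_{aa}$ cancel, which leaves
\[
\Gamma_a^2\,\partial_{h_a}\Psi
=v\Gamma_a\Lambda_a+v^2\tr P_aN\Xi-v^3\tr P_aV\Xi^2 .
\]
As long as $v$, $1/\chi$ and $\|V\|$ are bounded, \eqref{Lambda} and \eqref{cubic}
thus give
\begin{equation}\label{soft}
\frac{d\Psi}{dv}=O(\mu),\qquad
\partial_{h_a}\Psi=O\big(\sqrt{\mu(\mu+D)}\big),\qquad
\|\G_{12}-N_{12}\|_2\lesssim\sqrt\mu .
\end{equation}

\smallskip\noindent
\emph{The map.} For $\mu>0$, let $\kappa=\sqrt{\mu/(\mu+D)}$ and
$H=v\Gamma+\kappa v'P_1$. Then $\|H\|\le1/2$ on the bidisc. Taylor's formula in
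$v'$ and \eqref{soft} give
\[
|\Psi(x')-\Psi(x)|\lesssim\mu+\kappa\sqrt{\mu(\mu+D)}+\kappa^2(\mu+D)\lesssim\mu .
\]
The bound on $G_{12}$ follows from \eqref{hard}, \eqref{soft} and
$\|J\|_2^2\le\mu$. By Cauchy's estimates, the Hessian in $(v,v')$ at the origin is
$O(\mu)$. By \eqref{det}, its determinant has modulus at least $\mu^2/4$. This
bounds its inverse.

\smallskip\noindent
\emph{The height.} To prove $\dist(y,\mathbb Z)\lesssim\mu$, we may assume
$\mu\le1/144$. Follow the curve $H=v\Gamma$ with $v=-it$, for
$0\le t\le1/\cos(\varphi/2)$. On this path $|v|^2\le2$, $\chi\ge1/\sqrt2$ and
$\|v^2\Xi\|\le1/2$. By \eqref{factor}, $V$ exists and is bounded. So $\Psi$ continues
analytically along the path and varies by $O(\mu)$. At the end of the path,
$\Gamma=T^{-1/2}$ and
\[
x'=x-iQT^{1/2}/\cos(\varphi/2),
\]
which is real. There $\det(A(Y)+\zeta+x')$ is real and nonzero, so that
$\im\Psi\in\pi\mathbb Z$.
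\end{proof}

For a smooth real function $f$ of the state, let $\nabla f$ be its gradient in $Y$,
and put
\[
\LL f=-\partial_sf+\tfrac12\sum_{k,l}\partial^2_{Y_{kl}}f,\qquad
\ito f=\sqrt s\,\|\nabla f\|_2+s\,|\LL f| .
\]

\begin{lemma}\label{coeff}
Consider a bulk point on a line, with $\dist(y,\mathbb Z)\ge1/4$, so that
$c\le\mu\le2R$. For $|y'-y|\le c\mu$, the line carries a bulk point of height $y'$.
Its parameter $g(y')$ is the unique solution of $\nu_e((g,\infty))=y'$, and the
density of $\nu_e$ there is $1/L_e(y')$. We have $1/2\le L_a(y')/L_a\le2$. These
points depend smoothly on $y'$ and, locally, on the state, and
\begin{equation}\label{bounds}
\ito{g(y')}\lesssim L_e\sqrt{\frac\mu R},\qquad
\ito{\partial_{y'}g(y')}\lesssim\frac{L_e}{\sqrt{\mu R}},\qquad
\ito{\log L_a(y')}\lesssim\frac1{\sqrt{\mu R}} .
\end{equation}
Finally,
\begin{equation}\label{poisson}
\int\frac{\nu_e(dt)}{(t-g(y))^2+L_e^2}\lesssim L_e^{-2}.
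\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the complex polydisc $|\zeta'_a-\zeta_a|\le c_0\mu L_a$. Regard
$\Psi$ as a function of $w=\zeta+x$. Up to a term independent of $w$, replacing
$\zeta$ by $\zeta'\in\mathcal D$ adds to $\Psi$ the function
$-\{(\zeta'_1-\zeta_1)w_2+(\zeta'_2-\zeta_2)w_1\}/s$. On the bidisc of
Lemma~\ref{normal}, its oscillation is $O(c_0\mu)$.

We apply the inverse function theorem to the gradient of $\Psi/\mu$ in $(v,v')$. If
$c_0$ is a small absolute constant, the critical point continues holomorphically to
$\mathcal D$, stays within $O(c_0)$ of the origin, and has an inverse Hessian
$O(1/\mu)$. Since $\mu L_a\le2\pi q_a$, the continued solution satisfies
$|x_a(\zeta')-x_a|\le q_a/2$. By Proposition~\ref{mde}, it is the usual solution on
$\mathcal D\cap(\Cp)^2$. So $U$ extends holomorphically to $\mathcal D$.

For real $\zeta'\in\mathcal D$ we get bulk points whose height $y(\zeta')=\im U/\pi$
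satisfies
\begin{equation}\label{slope}
\partial_{\zeta'_a}y=-1/L_a(\zeta'),\qquad 1/2\le L_a(\zeta')/L_a\le2 .
\end{equation}
The claims on $g$ and on the density follow from \eqref{potential}. Evaluating
$\im\partial_\xi U$ at $\xi=g(y)+icL_e$, with \eqref{dU}, gives \eqref{poisson}.

It remains to prove \eqref{bounds}. At fixed $x$ we have $\nabla\Psi=2G_{12}$ and
\[
\LL\Psi=x_1x_2/s^2-\tr G_{11}\tr G_{22}-\tr G_{12}G_{21}.
\]
The first two terms cancel by \eqref{crit}. Differentiating a nondegenerate critical
value therefore gives
\[
\nabla U=2G_{12},\qquad
\LL U=-\tr G_{12}G_{21}
-2\sum_{k,l}\big(\partial(G_{12})_{kl}\big)^{T}(\partial^2\Psi)^{-1}\,
\partial(G_{12})_{kl},
\]
where $\partial$ may be taken in the coordinates $(v,v')$. By Lemma~\ref{normal} and
Cauchy's estimates, the last sum is $O(1/(Rs))$. By the same lemma,
$\tr G_{12}G_{21}$ is within $O(\sqrt{\mu/R}/s)$ of a real constant.

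Put $\beta=(\mu R)^{-1/2}$, which is bounded. On $\mathcal D$, up to real constants,
we have shown that $\nabla U/\mu=O(\beta/\sqrt s)$ and $\LL U/\mu=O(\beta/s)$. Now
freeze $\mu$ and the $L_a$, and use the variables
\[
\hat y=y(\zeta')/\mu,\qquad\hat\zeta_a=(\zeta'_a-\zeta_a)/(\mu L_a),\qquad
\hat\xi=\xi/(\mu L_e).
\]
Consider the real points of the polydisc of half the radii. By \eqref{dU} and
Cauchy's estimates, the $\hat\zeta$-derivatives of $\hat y$ of orders one to three
are bounded there, and $-\partial_{\hat\xi}\hat y\ge1/2$. Also
$\sqrt s\,\nabla\hat y$, $s\LL\hat y$ and their $\hat\zeta$-derivatives of order at
most two are $O(\beta)$.

Let $\hat g=g(y')/(\mu L_e)$. For a function $F$ of $\hat\xi$ and of the state,
\begin{align*}
\nabla(F\circ\hat g)&=\nabla F+F'\nabla\hat g,\\
\LL(F\circ\hat g)&=\LL F+F'\LL\hat g+\langle\nabla F',\nabla\hat g\rangle
+\tfrac12F''\|\nabla\hat g\|_2^2 .
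\end{align*}
For $F=\hat y$ the left sides vanish, whence $\ito{\hat g}\lesssim\beta$. The choices
$F=1/\partial_{\hat\xi}\hat y$ and $F=\log(-\partial_{\hat\zeta_a}\hat y)$ then give
$\ito{F\circ\hat g}\lesssim\beta$. These are the three bounds in \eqref{bounds}.
\end{proof}

\begin{lemma}\label{exist}
For every state, every line and every $j\le r$, the line carries exactly one bulk
point of height $j-\frac12$, and this point is a smooth function of the state. On
the axis, denote it by $(0,\gamma_j)$ and put $\ell_j=L_2$. Then
\[
\mu\lesssim m_j,\qquad\ell_j\lesssim\frac{\gamma_j}{\sqrt{n-j+1}},\qquad
\max(\ell_j,\ell_{j+1})\lesssim\gamma_j-\gamma_{j+1}\quad(j<r).
\]
\end{lemma}

\begin{proof}
Uniqueness and smoothness follow from Lemma~\ref{coeff} and \eqref{dU}. For $Y=0$,
we have $\zeta_2+x_2=-sn/x_1$, and $x_1/s$ is the Stieltjes transform of $\nu_e$ on
the axis. By Proposition~\ref{sc} and \eqref{potential}, every $z>0$ of positive
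density gives a bulk point of height $\nu_e((z,\infty))$. Such heights come
arbitrarily close to $j-\frac12$, and Lemma~\ref{coeff} reaches $j-\frac12$ itself.

Now move $Y$ along a segment. By \eqref{bounds}, $\log L_1$, $\log L_2$ and $g$
remain bounded. By \eqref{crit}, $|x_a|\le s(n+p)/\min(q_1,q_2)$. So the bulk point
stays in a compact subset of $\R^2\times(\Cp)^2$, and it continues along the whole
segment. This settles the case of the axis.

Next, follow the level curve $\dot\zeta=(L_1,-L_2)$ of the height, from the axis. By
the proof of Lemma~\ref{coeff}, $\log L_a$ has a bounded derivative along it, so the
curve exists for all positive and negative times. Since $L_1L_2\ge\pi^2s/p$, the
derivative of $e_2\zeta_1-e_1\zeta_2$ is bounded away from zero when $e_1,e_2>0$.
Thus the curve meets every oblique line.

On the axis, $\nu_e$ is carried by $[0,\infty)$ and has mass at most $r$ on
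$(0,\infty)$. By Lemma~\ref{coeff}, on each side of $\gamma_j$ there is an interval
of mass $c\mu$ on which the density is within a factor $2$ of $1/\ell_j$. This gives
the first and third inequalities, and $\ell_j\lesssim\gamma_j$. As $[0,\gamma_j]$
has mass $n-j+\frac12$, \eqref{poisson} gives the second.
\end{proof}

\subsection{Revealing the noise}

Let $W$ be a standard Brownian motion of $p\times n$ matrices. Starting from a state
$(Y,s_1)$, we consider the states $(Y+W_{s_1-s},s)$ as $s$ decreases, and we write
$f(s)$ for the value of $f$ along them. It\^o's formula and the exponential
martingale inequality give the following. If $h$ is a deterministic function, then
outside an event of probability $2e^{-t^2/2}$, the inequality $\ito f(s)\le h(s)$ on
$[s_0,s_1]$ implies
\begin{equation}\label{itoineq}
\sup_{s_0\le s\le s_1}|f(s)-f(s_1)|\le
\int_{s_0}^{s_1}h\,\frac{ds}s+t\Big(\int_{s_0}^{s_1}h^2\,\frac{ds}s\Big)^{1/2}.
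\end{equation}

The next estimate loses a factor $R$. We shall use it once $R$ has become small.

\begin{lemma}\label{end}
Fix a state $(Y,s)$ and $j\le r$. Let $\gamma$, $\ell$ and $R$ belong to the bulk
point of height $j-\frac12$ on the axis. Let $\lambda_k$ be the roots of
$Y+\sqrt sZ$ on the axis. For $t\ge1$, with probability at least $1-Ce^{-ct^2}$,
\[
|\lambda_j-\gamma|\le Ct^2R\,\ell,\qquad
\sum_{k\le r}\frac{\ell^2}{\ell^2+(\lambda_k-\gamma)^2}\le Ct^2R .
\]
\end{lemma}

\begin{proof}
Take an oblique line with $e_1e_2=s$. On it, let $\xi_k$ be the roots of
$Y+\sqrt sZ$, and let $g_k=g(k-\frac12)$, for $k\le r$. At any state $(Y',s')$,
\[
\ito{g_k}\lesssim L_e\le\sqrt{L_1L_2/(e_1e_2)}\lesssim\sqrt{s'/s}.
\]
Realize $\sqrt sZ$ as $W_s$. As $s'\to0$, the free operator converges in norm to
$A(Y+W_s)$, so $g_k(s')\to\xi_k$. By \eqref{itoineq},
\begin{equation}\label{crude}
\PP(|\xi_k-g_k|\ge t)\le Ce^{-ct^2}.
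\end{equation}

By \eqref{slope}, there is a bulk point $\zeta^0=(-cL_1,\gamma')$ of height
$j-\frac12$ with $|\gamma'-\gamma|\lesssim\ell$. Take the line through it with
$e_1=cL_1/t$ and $e_2=s/e_1\lesssim tR\ell$. Then $g_j=0$ and
$\zeta^0+te=(0,\gamma'+te_2)$. If $\xi_j<t$, then \eqref{inertia} at this last point
gives $\lambda_j\le\gamma'+te_2$. The lower bound follows in the same way from a
point with first coordinate $cL_1$.

For the sum, take $\zeta^0=(0,\gamma)$ and $e_a=L_a\sqrt R/\pi$. Then $g_j=0$,
$L_e=\pi/(2\sqrt R)$ and $\ell\lesssim e_2$. Consecutive $g_k$ are separated by a
unit mass, so \eqref{poisson} gives
\[
\sum_{k\le r}\frac1{1+g_k^2}\le1+\int\frac{\nu_e(du)}{1+u^2}\lesssim R .
\]
We have $(1+\xi_k^2)^{-1}\le2\{1+(\xi_k-g_k)^2\}/(1+g_k^2)$. By \eqref{crude} and
Jensen's inequality, any weighted average of the $(\xi_k-g_k)^2$ with deterministic
weights has a bounded exponential moment. So, with the stated probability,
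\begin{equation}\label{count}
|\xi_j|\le t,\qquad\sum_{k\le r}\frac1{1+\xi_k^2}\lesssim t^2R .
\end{equation}
Finally, the number of negative eigenvalues of $A+\zeta$ is nonincreasing in
$\zeta_1$. By \eqref{inertia}, this implies $|\lambda_k-\gamma|\ge e_2|\xi_k|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The deterministic inequalities are in Lemma~\ref{exist}. Start the process from
$(\Sigma^{-1/2}M,1)$, with $Z=W_1$. Let $\gamma_k(s)$, $\ell_k(s)$, $R_k(s)$ and
$\mu_k(s)$ belong to the point of height $k-\frac12$ on the axis. Put
$\eta_k(s)=\pi/\sqrt{L_1L_2}$, so that $R_k(s)=s\,\eta_k(s)^2$. Symbols without an
argument denote values at $s=1$.

Let $K$ exceed a large absolute constant. We call an event \emph{likely} if its
probability is at least $1-Ce^{-cK^2}$.

\smallskip\noindent
\emph{Stability of the spacing.} By \eqref{bounds} and $R_k(s)\ge c$, we always have
$\ito{\eta_k}(s)\lesssim s^{-1/2}$. So, for any $s_0\le1$,
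\begin{equation}\label{eta}
\sup_{s_0\le s\le1}|\eta_k(s)-\eta_k|\le\frac K{20\sqrt{s_0}}\quad\text{is likely.}
\end{equation}
Put $s_k=\min(1,K^2/\eta_k^2)$. If $s_k=1$, all statements below on the variation
over $[s_k,1]$ are trivial. If $s_k<1$, \eqref{eta} shows that it is likely that
\begin{equation}\label{Rlarge}
\tfrac12\le\eta_k(s)/\eta_k\le2,\qquad R_k(s)\ge\frac{K^2s}{4s_k}
\qquad(s_k\le s\le1).
\end{equation}
In that event $\ito{\log\ell_k}(s)\lesssim K^{-1}\sqrt{s_k/s}$. We apply
\eqref{itoineq} with $t=cK$. In all cases it is therefore likely that
\[
\tfrac12\le\ell_k(s)/\ell_k\le2\quad(s_k\le s\le1),\qquad R_k(s_k)\le4K^2 .
\]
We work on these events from now on. By Lemma~\ref{end}, applied conditionally on
the state at $s_k$ with $t=K$, it is likely that
\begin{equation}\label{last}
|\lambda_k-\gamma_k(s_k)|\lesssim K^4\ell_k .
\end{equation}

\smallskip\noindent
\emph{Position of $\lambda_j$.} Since $\mu_j(s)\lesssim\min(R_j(s),m_j)$, we have
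\[
\ito{\gamma_j}(s)\lesssim\ell_j\min\big(1,\sqrt{m_js_j/s}\big)\qquad(s_j<s\le1).
\]
By \eqref{itoineq}, it is likely that
\[
|\gamma_j(s_j)-\gamma_j|\lesssim\ell_j\big\{\log(2m_j)+K\sqrt{\log(2m_j)}\big\}.
\]
Together with \eqref{last}, this gives (b), with $t$ a multiple of $K^4$.

\smallskip\noindent
\emph{The gap process.} Let $\Delta_j(s)=\gamma_j(s)-\gamma_{j+1}(s)$, and let
$\mu_0$ be a large absolute constant. Suppose that $\mu_k(s)\ge\mu_0$ for one
$k\in\{j,j+1\}$. Then Lemma~\ref{coeff} at this point covers all the heights in
$[j-\frac12,j+\frac12]$. Hence $\eta_j(s)$ and $\eta_{j+1}(s)$ are within a factor
$2$ of each other, and we may integrate the second bound of \eqref{bounds} over these
heights. If instead both $\mu_k(s)$ are below $\mu_0$, the first bound gives
$\ito{\gamma_k}(s)\lesssim\ell_k(s)/\sqrt{R_k(s)}$ for both indices. In either
situation,
\begin{equation}\label{gapcoeff}
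\ito{\Delta_j}(s)\lesssim\sum_{k\in\{j,j+1\}}\frac{\ell_k(s)}{\sqrt{R_k(s)}} .
\end{equation}
Write $\{j,j+1\}=\{k,l\}$ with $\eta_k\ge\eta_l$, so that $s_k\le s_l$.

\smallskip\noindent
\emph{Case of $\eta_k\le20\,\eta_l$.} For $s>s_l$, \eqref{Rlarge} and
\eqref{gapcoeff} give $\ito{\Delta_j}(s)\lesssim\bar\ell_jK^{-1}\sqrt{s_l/s}$. So
$|\Delta_j(s_l)-\Delta_j|\lesssim\bar\ell_j$ is likely. Both $R_k(s_l)$ and
$R_l(s_l)$ are $O(K^2)$. Lemma~\ref{end} at time $s_l$, for both indices, shows that
$|\delta_j-\Delta_j(s_l)|\lesssim K^4\bar\ell_j$ is likely.

\smallskip\noindent
\emph{Case of $\eta_k>20\,\eta_l$.} If $s_k=1$, then \eqref{last} suffices.
Otherwise, apply \eqref{eta} to the index $l$ with $s_0=s_k$. It is likely that
\[
\eta_l(s)\le\eta_k/10\le\eta_k(s)/5\qquad(s_k\le s\le1).
\]
Then $\mu_k(s)$ and $\mu_l(s)$ stay below $\mu_0$ on this interval. For
$i\in\{k,l\}$ and $s>s_i$, we get
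$\ito{\gamma_i}(s)\lesssim\ell_iK^{-1}\sqrt{s_i/s}$. So
$|\gamma_i(s_i)-\gamma_i|\lesssim\ell_i$ is likely, and we add \eqref{last}.

\smallskip\noindent
\emph{Conclusion.} In both cases $|\delta_j-\Delta_j|\lesssim K^4\bar\ell_j$ with
probability at least $1-Ce^{-cK^2}$. This is (a). Bounded values of $t$ are covered
by increasing $C$.
\end{proof}

\section{Proof of Theorem~\ref{lower}}

Put $u_k=\lambda_k$ and $\ell'_k=\ell_k$ in case (i). Put $u_k=\sqrt{\lambda_k}$ and
$\ell'_k=\ell_k/\sqrt{\gamma_k}$ in case (ii). In case (ii) we may assume $p\le n$,
because transposing $X$ changes neither the $\lambda_k$ nor the restriction of $\nu$
to $(0,\infty)$. We first bound the number of eigenvalues near a given one.

\begin{lemma}\label{crowd}
For $k\le r$, each moment of
\[
\mathcal N_k=\sum_{i\le r}\frac{(\ell'_k)^2}{(\ell'_k)^2+(u_i-u_k)^2}
\]
and each positive moment of $\lambda_k/\gamma_k$ is bounded by a constant that
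depends only on its order. In case (ii), we also have $\ell'_k\lesssim\sigma$.
\end{lemma}

\begin{proof}
The claim on $\lambda_k/\gamma_k$ follows from Theorem~\ref{main}(b). In case (i),
use both bounds of Lemma~\ref{end} at the time $s_k$ of the preceding proof. They
show that $\mathcal N_k\lesssim K^{12}$ is likely.

In case (ii), multiply $\sigma^{-2}+\zeta_1$ and $x_1$ by a positive number, and
divide $\zeta_2$ and $x_2$ by the same number. This changes $\Psi$ by a real
constant, so it preserves heights. By \eqref{slope}, $L_2=\sigma^2\gamma L_1$ at the
point $(0,\gamma)$ of any half-integer height. Therefore
$\ell'_k=\pi\sigma/\eta_k\lesssim\sigma$.

By the same relation, the line used for \eqref{count} is
\[
(\sigma^{-2}+\zeta_1,\ \zeta_2)=\big(1+\xi\sigma\sqrt{s/\gamma}\big)(\sigma^{-2},\ \gamma).
\]
Its first $r$ roots are $\xi_i=(u_i-\sqrt\gamma)/(\sigma\sqrt s)$. At $s=s_k$, it is
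likely that $\sigma\sqrt s=\sigma\sqrt{R_k(s)}/\eta_k(s)\ge c\ell'_k$. So
\eqref{count} shows that $\mathcal N_k\lesssim K^6$ is likely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
By the singular value decomposition, the density $f$ of $u_1>\dots>u_r>0$ is
proportional to
\[
\prod_{k<l}(u_k-u_l)\;F(u)\,\Phi(u).
\]
In case (i),
\[
F=\prod_ku_k^{(|n-p|-1)/2},\qquad
\Phi=\EE\exp\Big(-\tfrac12\sum_ku_k\,o_k^*\Sigma^{-1}o_k\Big).
\]
In case (ii),
\[
F=\prod_{k<l}(u_k+u_l)\prod_ku_k^{n-p}e^{-u_k^2/(2\sigma^2)},\qquad
\Phi=\EE\exp\Big(\sigma^{-2}\sum_ku_k\,o_k^*Mo'_k\Big).
\]
Here $(o_k)$ and $(o'_k)$ are independent uniform orthonormal $r$-frames of $\R^p$
and $\R^n$. In both cases $\Phi$ is symmetric and convex. Hence
$(\partial_k-\partial_l)\Phi\ge0$ when $u_k>u_l$.

\smallskip\noindent
\emph{The vector field.} Let $\theta=\min(\frac12,\bar\ell_j/\gamma_j)$. By
Lemma~\ref{exist}, $\theta$ is comparable to $\bar\ell_j/\gamma_j$, and
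\begin{equation}\label{theta}
(|n-p|+1)\,\theta^2\lesssim\frac{|n-p|+1}{n-j}\lesssim\rho_j .
\end{equation}
Let $\chi$ be a fixed smooth nonincreasing function, equal to $1$ on $[0,\frac12]$
and to $0$ on $[1,\infty)$. For $0<a\le\frac12$, put
\[
\phi(x)=\frac{x\chi(x)}{a^2+x^2},\qquad w=\theta u_j,\qquad
x_{kl}=\frac{u_k-u_l}w,\qquad
\mathsf v=\sum_{k\le j<l}w\,\phi(x_{kl})\,(\partial_k-\partial_l).
\]
Call a pair $k\le j<l$ \emph{active} if $x_{kl}\le1$. Both of its coordinates are
then within $w\le u_j/2$ of $u_j$. With
\[
\mathcal N=\sum_{i\le r}\frac{w^2}{w^2+(u_i-u_j)^2},
\]
there are at most $C\mathcal N^2$ active pairs. There are none unless
$x_{j,j+1}\le1$. We bound $\operatorname{div}\mathsf v+\mathsf v\log f$ from below,
term by term. The factor $\Phi$ gives a nonnegative term.

\smallskip\noindent
\emph{Terms with two indices.} The dependence of $w$ on $u_j$ contributes
$\theta\{\phi(x)-x\phi'(x)\}$ to the divergence, at $x=x_{jl}$, for each $l>j$. This
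is nonnegative, because $\phi(x)/x$ is nonincreasing. The rest of the divergence and
the factor $u_k-u_l$ contribute, for each active pair,
\[
2\phi'(x)+\frac{2\phi(x)}x\ge\frac{4a^2\chi(x)}{(a^2+x^2)^2}-C,\qquad x=x_{kl}.
\]

\smallskip\noindent
\emph{Terms with three indices.} Group the remaining terms of the Vandermonde factor
by triples. In each triple, two indices lie on one side of the $j$-th gap and the
third lies on the other side. Let $x<x'$ be the distances from the third point to the
first two, in units of $w$. With $h(x)=x^2\phi(x)$, the triple contributes
\[
\frac{\phi(x)-\phi(x')}{x-x'}+\frac{\phi(x)}{x'}+\frac{\phi(x')}x
=\frac{h(x')-h(x)}{xx'(x'-x)} .
\]
This vanishes if $x\ge1$. It is nonnegative if $x'\le\frac12$, since $h$ increases on
$[0,\frac12]$. Suppose that $x<1$ and $x'>\frac12$. If $x\le x'/2$, the contribution
is at least $-2/x'^2$, because $h(x)\le x$. Otherwise $\frac14<x<x'<2$, and it is at
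least $-C$, because $h'\ge-C$. The sum over all triples is thus at least
$-C\mathcal N^3$.

\smallskip\noindent
\emph{The factor $F$.} Since $x\phi(x)\le1$, the powers of the $u_k$ contribute at
least $-C(|n-p|+1)\theta^2$ for each active pair. This is at least $-C\rho_j$ by
\eqref{theta}. In case (ii), the other factors of $F$ contribute, for each active
pair, at least
\[
-C\sum_i\frac{w^2}{(u_i+u_j)^2}-\frac{w^2}{\sigma^2}
\ge-C\mathcal N-C\frac{\lambda_j}{\gamma_j}.
\]
Here we used $w\le\max(\ell'_j,\ell'_{j+1})\sqrt{\lambda_j/\gamma_j}$ and
Lemma~\ref{crowd}.

\smallskip\noindent
\emph{Integration by parts.} Multiply $\mathsf v$ by $\chi(|\log u_j|/T)$. The
coordinates that it moves then stay in a compact subset of $(0,\infty)$, and $f$
vanishes on the walls $u_k=u_{k+1}$. So the divergence of $f$ times this field has
integral zero. The term that comes from differentiating the cutoff tends to zero
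uniformly as $T\to\infty$. The pair $(j,j+1)$ gives a positive term that is at least
$a^{-2}$ when $x_{j,j+1}\le a$. We conclude that
\[
\PP(x_{j,j+1}\le a)\lesssim\rho_j\,a^2\,
\EE\big[\mathcal N^3(1+\lambda_j/\gamma_j);\ x_{j,j+1}\le1\big].
\]
On the event $x_{j,j+1}\le1$, we have
$\mathcal N\lesssim(1+\lambda_j/\gamma_j)^2(\mathcal N_j+\mathcal N_{j+1})$.
Moreover $\theta x_{j,j+1}\le\delta_j/\lambda_j\le2\theta x_{j,j+1}$ in both cases.
Lemma~\ref{crowd} and the Cauchy--Schwarz inequality now give
\begin{equation}\label{repulsion}
\PP(\delta_j/\lambda_j\le a\theta)\lesssim
\rho_j\,a^2\,\PP(\delta_j/\lambda_j\le2\theta)^{1/2},\qquad0<a\le\tfrac12 .
\end{equation}

\smallskip\noindent
\emph{Conclusion.} Let $D_j=\Delta_j/(\theta\gamma_j)$, which is comparable to
$\Delta_j/\bar\ell_j$. By Theorem~\ref{main}(a) and Lemma~\ref{crowd}, for every
$\varepsilon>0$,
\begin{equation}\label{wide}
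\PP\Big(\frac{\delta_j}{\lambda_j}\le\varepsilon\frac{\Delta_j}{\gamma_j}\Big)
\le\PP\Big(\delta_j\le\frac{\Delta_j}2\Big)
+\PP\Big(\frac{\lambda_j}{\gamma_j}\ge\frac1{2\varepsilon}\Big)
\lesssim D_j^{-4}+\varepsilon^4 .
\end{equation}
We may assume $\varepsilon\le1$. If $\varepsilon D_j>\frac12$, then \eqref{wide}
proves the theorem. Otherwise, take $a=\varepsilon D_j$ in \eqref{repulsion}, and
bound its last factor by \eqref{wide} with $2/D_j$ in place of $\varepsilon$. This
gives the bound $C\rho_j(\varepsilon D_j)^2D_j^{-2}=C\rho_j\varepsilon^2$.
\end{proof}

\end{document}
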